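# Analytic pointwise nonlinearities destroy strong mixing in functional autoregressions with Brownian innovations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Much of the theory of kernel methods for functional time series assumes strong mixing. This paper examines that assumption for the contractive autoregression $\mathcal X_{n+1}(t)=f(\mathcal X_n(t))+K(\mathcal X_n)(t)+\mathcal E_{n+1}(t)$. The innovations are Brownian motions or bridges, $K$ is a Lipschitz map into their Cameron–Martin space, and $f$ is a contraction of the line that is analytic, with bounded derivative, in a strip. We prove that the stationary solution is strongly mixing if and only if $f$ is affine. In the affine case the mixing coefficients decay geometrically. In every other case they take their maximal value $1/4$ at all lags. The negative result extends to a class of Gaussian innovations vanishing at the origin, including fractional and integrated Brownian motions. If $f'$ has no zero and $f$ is bounded on one side, as for a sigmoid, then one curve determines all earlier curves, and the innovations need not vanish at the origin. Finally, for every nonconstant square integrable innovation, a Baire-typical Hilbert–Schmidt linear contraction generates a process that is not strongly mixing.

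**MSC 2020 subject classifications:** 62R10, 62M10, 60G10, 60J05.

**Keywords and phrases:** Functional time series, nonparametric autoregression, α-mixing, quadratic variation, Hamilton–Jacobi equation.

## 1. Introduction

A functional time series is a sequence of dependent random curves. Its basic model is the first-order functional autoregression, or FAR(1),

$$\mathcal X_{n+1}=\Psi(\mathcal X_n)+\mathcal E_{n+1},\tag{1.1}$$

whose linear theory is due to Bosq (2000) [4]. For nonlinear $\Psi$, inference is commonly based on kernel smoothing, and the dependence is controlled by the strong mixing condition of Rosenblatt (1956) [22]. This is the setting of Masry (2005) [20], Ferraty and Vieu (2006) [10], Delsol (2009) [7] and Raña et al. (2016) [21]. Zhu and Politis (2017) [24] developed kernel estimates, a bootstrap and prediction regions for (1.1) under polynomial decay of the mixing coefficients. In their Remark 3.1 they describe such decay as typical of autoregressions. The present paper asks whether it is.

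In finite dimension the expectation is well founded. A contraction driven by nondegenerate Gaussian errors is geometrically mixing; see Doukhan (1994) [9]. The familiar counterexample of Andrews (1984) [2] uses discrete errors. In function spaces, sufficient conditions were given by Allam and Mourid (2002) [1] for linear models and by Suzuki and Terada (2026) [23] for nonlinear ones. For Gaussian linear models, the theorem of Kolmogorov and Rozanov (1960) [16] reduces the question to one about correlations. Other authors have worked with different notions of dependence; see Hörmann and Kokoszka (2010) [13], Laib and Louani (2010) [19] and Krebs and Franke (2018) [18]. We know of no earlier necessary and sufficient condition for strong mixing in a nonlinear class of functional autoregressions.

We obtain such a condition for contractions of the form

$$\Psi(x)(t)=f(x(t))+K(x)(t).\tag{1.2}$$

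The first term lets today's curve depend on yesterday's value at the same time of day. The second is a smoothing operator, linear or not. Suppose that the innovations are Brownian motions or bridges, that $K$ is Lipschitz into their Cameron–Martin space, and that $f$ is a contraction which is analytic with bounded derivative in a strip. Then *the process is strongly mixing exactly when $f$ is affine*. Any nonlinearity of $f$, however small, makes every mixing coefficient equal to $1/4$. This happens although the noise is nondegenerate Gaussian and the effect of the initial curve decays geometrically in norm.

The mechanism has no finite-dimensional counterpart. The quadratic variation of the single curve $\mathcal X_n$ has density

$$1+f'(\mathcal X_{n-1}(t))^2+f'(\mathcal X_{n-1}(t))^2f'(\mathcal X_{n-2}(t))^2+\cdots .$$

This is a second observable curve, and it does not contain the latest innovation. Its quadratic variation and its covariation with $\mathcal X_n$ are observable too, and the operation can be repeated indefinitely. Quadratic variations have been used as exact extra observations in singular filtering; see Joannides and LeGland (1997) [14] and Crisan et al. (2009) [6]. The difficulty here is to show that these observations reach arbitrarily far into the past for *every* non-affine $f$ in the class. When $f'$ does not vanish at the fixed point of $f$, we organize them by a Hamilton–Jacobi equation and reduce the question to a polynomial identity with no nonlinear solution. The remaining case is handled by analytic continuation along a gradient flow.

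Section 2 describes the model and Section 3 lists the assumptions. Section 4 contains the classification, an extension to other Gaussian innovations, and the recovery of the whole past from one curve. Section 5 draws consequences for discretized data and kernel estimation. Section 6 treats typical integral operators under arbitrary innovations. The proofs are in the Appendix (Section 7).

## 2. The FAR(1) model

Let $\mathbb H=L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a strictly stationary sequence $\{\mathcal X_n\}_{n\in\mathbb Z}$ in $\mathbb H$, put

$$\alpha(m)=\sup\big\{|P(A\cap D)-P(A)P(D)|:\ A\in\sigma(\mathcal X_n,n\le0),\ D\in\sigma(\mathcal X_n,n\ge m)\big\}.$$

Let $\beta(m)$ be the total variation distance between the joint law of these two blocks and the product of their laws. Always $\alpha(m)\le1/4$ and $2\alpha(m)\le\beta(m)\le1$. The sequence is strongly mixing if $\alpha(m)\to0$. For a Markov chain, both coefficients can be computed from the pair $(\mathcal X_0,\mathcal X_m)$; see Bradley (2005) [5]. All σ-fields below are completed, which does not change the coefficients.

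Suppose that $\Psi$ has Lipschitz constant $\lambda<1$ and that the innovations are i.i.d. and square integrable. Backward iteration then gives the unique stationary solution of (1.1). It is a Markov chain, $\mathcal X_n$ is a function of $\mathcal E_n,\mathcal E_{n-1},\dots$, and

$$\|\mathcal X_n\|\le\sum_{j\ge0}\lambda^j\big(\|\Psi(0)\|+\|\mathcal E_{n-j}\|\big).\tag{2.1}$$

Our negative results use very little about $K$. We therefore state them for any strictly stationary sequence satisfying

$$\mathcal X_n(t)=f(\mathcal X_{n-1}(t))+\mathcal R_n(t)+\mathcal E_n(t).\tag{2.2}$$

The curves $\mathcal R_n$ will be smoother than the innovations, but may depend on them in any way. Model (1.1)–(1.2) is the case $\mathcal R_n=K(\mathcal X_{n-1})$.

**Remark 2.1.** Equation (2.2) allows smoothing operators at further lags, as well as smooth exogenous terms. It also covers $\Psi(x)=f\circ(x+Ax)$ with a smoothing linear operator $A$, which is a one-channel layer of a neural operator in the sense of Kovachki et al. (2023) [17]. Indeed, $\mathcal X_n+A\mathcal X_n$ then satisfies (2.2) with $\mathcal R_n=A\mathcal X_n$, and its mixing coefficients are lower bounds for those of $\{\mathcal X_n\}$.

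## 3. Assumptions and notations

For a function $w$ on $[0,1]$ and an integer $N$, write $\Delta_kw=w(k/N)-w((k-1)/N)$ for $1\le k\le N$. The $L^2$-Sobolev space of order $r$ is denoted by $H^r$.

**(A1)** The function $f:\mathbb R\to\mathbb R$ is infinitely differentiable, each derivative of order at least one is bounded, and $L=\sup|f'|<1$.

**(A2)** The function $f$ extends holomorphically, with bounded derivative, to a strip $\{|\operatorname{Im}z|<\rho\}$.

**(A3)** The $\mathcal E_n$ are i.i.d. centered Gaussian elements of $C^r[0,1]$ for some integer $r\ge0$. There are $\nu\in(0,1)$ and $c_0>0$ such that $W=\mathcal E_0^{(r)}$ satisfies, as $N\to\infty$,

$$\max_k\big|N^{2\nu}E(\Delta_kW)^2-c_0\big|\to0,\qquad N^{-2}\sum_{k,l}\operatorname{Corr}(\Delta_kW,\Delta_lW)^2\to0.$$

**(A4)** $\sup_nE\|\mathcal R_n\|_{H^{r+1}}^2<\infty$.

**(A5)** The variance $\sigma^2(t)=E\mathcal E_0(t)^2$ vanishes at $t=0$ and is positive for small $t>0$. Moreover, $\sup_nE\mathcal R_n(t)^2=o(\sigma^2(t))$ as $t\downarrow0$.

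Under (A1), $f$ has a unique fixed point $x_*$. We write $a=f'(x_*)$.

**Remark 3.1.** For $|c|<1$, the functions $c\tanh x$, $c\arctan x$, $c\sin x$, $c\cos x$ and $c\log(1+e^x)$ satisfy (A1) and (A2). Condition (A3) is of the type used by Gladyshev (1961) [12]. It holds for Brownian motion, the Brownian bridge, the stationary Ornstein–Uhlenbeck process, fractional Brownian motion of any index, and repeated integrals of these processes. The curves may thus have any finite number of derivatives.

The classification is stated for (1.1)–(1.2) under two further conditions.

**(B1)** The $\mathcal E_n$ are i.i.d. standard Brownian motions, or i.i.d. standard Brownian bridges.

Their Cameron–Martin space is $\mathbb V=\{v\in H^1:v(0)=0\}$, with the extra condition $v(1)=0$ for the bridge. Its norm is $|v|_{\mathbb V}=\|v'\|$.

**(B2)** The map $K:\mathbb H\to\mathbb V$ is Lipschitz, and $\Psi:\mathbb H\to\mathbb H$ has Lipschitz constant $\lambda<1$.

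## 4. Mixing properties

### 4.1. Classification under Brownian innovations

**Theorem 4.1.** *Assume (A1), (A2), (B1) and (B2), and let $\{\mathcal X_n\}$ be the stationary solution of (1.1)–(1.2).*

*(i) If $f$ is constant, then $\beta(m)\le Ce^{-cm}$ for some $C,c>0$.*

*(ii) If $f$ is affine and not constant, then $\alpha(m)\le Ce^{-cm}$ for some $C,c>0$, whereas $\beta(m)=1$ for all $m\ge1$.*

*(iii) If $f$ is not affine, then $\alpha(m)=1/4$ for all $m\ge1$.*

*In particular, the process is strongly mixing if and only if $f$ is affine.*

**Remark 4.1.** Part (i) is a standard consequence of the Cameron–Martin formula and is included to complete the classification. For $K=0$, the mixing assertion in (ii) follows from [16]. The main assertion is (iii). Within (B2), the nonlinearity of $K$ has no effect on which case occurs.

### 4.2. Other Gaussian innovations

Part (iii) is a special case of the next result, which needs analyticity only when $f'(x_*)=0$.

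**Theorem 4.2.** *Let $\{\mathcal X_n\}$ be a stationary solution of (2.2), and assume (A1) and (A3)–(A5). Suppose that $f^{(k)}(x_*)\ne0$ for some $k\ge2$. If $f'(x_*)=0$, assume also (A2). Then $\alpha(m)=1/4$ for all $m\ge1$.*

### 4.3. Recovery of the past from one curve

The proof of Theorem 4.2 uses the curves near $t=0$, where the innovations vanish. The phenomenon is not confined to such a point. For sigmoids and similar functions, (A5) can be dropped and the conclusion is much stronger.

**Theorem 4.3.** *Let $\{\mathcal X_n\}$ be a stationary solution of (2.2), and assume (A1)–(A4). Suppose that $f'$ has no real zero and that $f$ is bounded above or below. Let $I\subset[0,1]$ be any interval of positive length. Then the restrictions to $I$ of all the curves $\mathcal X_{-1},\mathcal X_{-2},\dots$ are almost surely equal to measurable functions of the restriction of $\mathcal X_0$ to $I$. Moreover, $\alpha(m)=1/4$ for all $m\ge1$.*

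**Remark 4.2.** The simulations in [24] use Brownian bridge innovations and the operator $x\mapsto3\int_0^tsx(s)\,ds$, whose Hilbert–Schmidt norm is $\sqrt3/2$. Add the term $c\tanh x(t)$, with any $0<|c|<1-\sqrt3/2$. The operator is still a contraction, and by Theorem 4.3 each curve of the resulting series determines all its predecessors.

## 5. Discretized data and kernel estimation

In practice, curves are reduced to finitely many numbers. Let $\ell_1,\ell_2,\dots$ be the evaluations at a dense sequence of points, or the coefficients in an orthonormal basis of $\mathbb H$. Let $\alpha_N(m)$ be the mixing coefficient of the vector series $(\ell_1(\mathcal X_n),\dots,\ell_N(\mathcal X_n))$.

**Corollary 5.1.** *Under the conditions of Theorem 4.1(iii), Theorem 4.2 or Theorem 4.3, $\alpha_N(m)\uparrow1/4$ as $N\to\infty$, for every $m\ge1$.*

*Proof.* The σ-fields of the vector series increase with $N$ and generate those of the functional series. Each event in the definition of $\alpha(m)$ can therefore be approximated in probability by events of the vector series. □

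**Remark 5.1.** Take $K=0$ and Brownian innovations. On every finite grid in $(0,1)$, the series is a finite-dimensional contraction with nondegenerate Gaussian errors, so it is geometrically mixing. For $f$ as in Theorem 4.1(iii), no mixing rate holds uniformly in the grid. Arguments in which the number of grid points or principal components grows cannot assume such a rate.

**Remark 5.2.** In these models, assumption (A8) of [24] fails, as does every other strong mixing assumption on the sequence of curves. We do not claim that the conclusions about kernel estimators fail. Their proofs must rest on other properties, such as those used in [13, 18, 19]. Our results also leave two questions open: functions $f$ with kinks, and general analytic $f$ when (A5) does not hold.

## 6. Typical integral operators

Strong mixing can also fail without a pointwise term. Let $\mathcal P$ be the set of Hilbert–Schmidt operators on $\mathbb H$ with operator norm less than one, equipped with the Hilbert–Schmidt distance. The following elementary result requires no Gaussian assumption.

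**Theorem 6.1.** *Let the $\mathcal E_n$ be i.i.d., square integrable and not almost surely constant. For all $\Psi$ in a dense $G_\delta$ subset of $\mathcal P$, the stationary solution of (1.1) has the property that $\mathcal X_0$ is almost surely a measurable function of $\mathcal X_1$. For these $\Psi$, $\alpha(m)=1/4$ for all $m\ge1$.*

## 7. Appendix: Proofs

In Sections 7.1–7.4 we subtract $x_*$ from the curves and replace $f$ by $f(x_*+\cdot)-x_*$. The assumptions are preserved, and now $x_*=0$ and $f(0)=0$.

### 7.1. The functions that one curve reveals

Let $\mathbb B$ be the Hilbert space of real sequences $b=(b_0,b_1,\dots)$ with

$$\|b\|_{\mathbb B}^2=\sum_{j\ge0}(1+j)^{-2}b_j^2<\infty .$$

Let $e_j$ be the coordinate vectors and let $Sb=(b_1,b_2,\dots)$ be the shift. Denote by $\mathcal C$ the class of smooth functions $u:\mathbb B\to\mathbb R$ whose Fréchet derivatives of each order $k\ge1$ are bounded. Put

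$$\partial_ju=Du\,e_j,\qquad\nabla u=(\partial_ju)_{j\ge0},\qquad\Gamma(u,v)=\sum_{j\ge0}\partial_ju\,\partial_jv .$$

Since $\ell^2$ embeds continuously in $\mathbb B$, the map $\nabla u:\mathbb B\to\ell^2$ is smooth and bounded, with bounded derivatives. Hence $\mathcal C$ is closed under $\Gamma$. We write $|\cdot|$ for the $\ell^2$ norm.

The *brackets* of $u$ are $u$ itself and all functions obtained from it by finitely many applications of $\Gamma$, such as $\Gamma(u,u)$, $\Gamma(u,\Gamma(u,u))$ and $\Gamma(\Gamma(u,u),\Gamma(u,u))$. They are indexed by the countable set of finite binary trees.

**Lemma 7.1.** *Under (A1) there is $F\in\mathcal C$ with $F(0)=0$ such that the functions $x_j=F\circ S^j$ satisfy*

$$x_j=b_j+f(x_{j+1}),\qquad\nabla x_j=e_j+f'(x_{j+1})\nabla x_{j+1},\qquad1\le|\nabla x_j|^2\le\frac1{1-L^2}.\tag{7.1}$$

*If (A2) also holds, then $h\mapsto F(b+h)$ is real analytic on $\ell^2$ for each $b\in\mathbb B$.*

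*Proof.* Put $F_0=0$ and $F_{N+1}(b)=b_0+f(F_N(Sb))$. Then

$$|F_{N+1}(b)-F_N(b)|\le L^N|b_N|\le L^N(1+N)\|b\|_{\mathbb B},$$

so $F_N$ converges to a limit $F$ uniformly on bounded sets.

Fix $k$. Replacing the weights $(1+j)^{-2}$ by $(M+j)^{-2}$ gives an equivalent norm in which $\|S\|\le1+1/M$. Choose $M$ with $L(1+1/M)^k<1$, and let $C_{i,N}=\sup\|D^iF_N\|$ in this norm. By the chain rule, for $i\le k$,

$$C_{i,N+1}\le L(1+1/M)^iC_{i,N}+Q_i(C_{1,N},\dots,C_{i-1,N}),$$

where the polynomial $Q_i$ does not depend on $N$. Induction on $i$ gives $\sup_NC_{i,N}<\infty$.

If smooth maps converge uniformly on bounded sets and have uniformly bounded second derivatives, Taylor's formula shows that their first derivatives converge uniformly on bounded sets. Applying this repeatedly gives $F\in\mathcal C$. The identities in (7.1) follow from the recursion. The bounds follow because $x_{j+1}$ does not depend on $b_j$.

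Under (A2), shrink the strip so that $|f'|\le L'<1$ on it. This is possible by Cauchy's estimate for $f''$. Let $h$ be a complex $\ell^2$ sequence with $\sup_j|\operatorname{Im}h_j|<(1-L')\rho$. Since $|\operatorname{Im}f(z)|\le L'|\operatorname{Im}z|$, every argument of $f$ in $F_N(b+h)$ stays in the strip. The holomorphic functions $h\mapsto F_N(b+h)$ converge locally uniformly on this open set, so their limit is holomorphic. □

For the model (2.2), define

$$B_j=\mathcal E_{-j}+\mathcal R_{-j}=\mathcal X_{-j}-f\circ\mathcal X_{-j-1},\qquad B(t)=(B_j(t))_{j\ge0}.\tag{7.2}$$

By (A3), (A4), Fernique's theorem and the Sobolev embedding, $\sum_j(1+j)^{-2}\|B_j\|_{C^r}^2$ has finite expectation. Thus $B\in C^r([0,1];\mathbb B)$ almost surely. Furthermore, $\|\mathcal X_0-F_N(B(\cdot))\|\le L^N\|\mathcal X_{-N}\|$, which tends to zero in probability by stationarity. The same argument applies at each lag, so

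$$\mathcal X_{-j}(t)=x_j(B(t)),\qquad j\ge0.\tag{7.3}$$

We always use these continuous versions. Their point values are limits of local averages, hence measurable functions of the corresponding elements of $\mathbb H$.

Let $\mathcal J:\mathbb B\to\mathbb R^{\mathbb N}$ be the continuous map that lists the values of all brackets of $F$.

**Lemma 7.2.** *Assume (A1), (A3) and (A4). Let $I$ be an interval of positive length, and let $\mathcal O_I=\sigma(\mathcal X_0(t),t\in I)$. Then $\mathcal J(B(t))$ is $\mathcal O_I$-measurable for every $t\in I$.*

*Proof.* Call $u\in\mathcal C$ observable if $u(B(t))$ is $\mathcal O_I$-measurable for all $t\in I$. By (7.3), $F$ is observable. It suffices to prove that $\Gamma(u,v)$ is observable whenever $u$ and $v$ are. The calculation is of the pathwise kind introduced by Föllmer (1981) [11], and needs no adaptedness.

Put $Z=B^{(r)}$ and $c_N=c_0^{-1}N^{2\nu-1}$. For an interval $J$, let $\sum_J$ denote summation over those $k$ with $[(k-1)/N,k/N]\subset J$. We claim that

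$$c_N\sum\nolimits_J\Delta_kZ_i\,\Delta_kZ_j\xrightarrow{p}1_{\{i=j\}}|J|,\qquad\sup_{N,j}E\,c_N\sum_k(\Delta_kZ_j)^2<\infty.\tag{7.4}$$

For the Gaussian parts of the $Z_j$, the first condition in (A3) gives the limit of the means. The second, with the Gaussian fourth moment formula, shows that the variances tend to zero. For the other parts,

$$c_N\sum_k(\Delta_k\mathcal R_n^{(r)})^2\le c_0^{-1}N^{2\nu-2}\|\mathcal R_n^{(r+1)}\|^2,$$

which tends to zero in mean, uniformly in $n$. The Cauchy–Schwarz inequality disposes of the mixed terms, and (7.4) follows. In particular, $c_N\sum_k\|\Delta_kZ\|_{\mathbb B}^2=O_p(1)$.

Next, write

$$\Delta_k(u\circ B)^{(r)}=Du\big(B(\tfrac{k-1}N)\big)\Delta_kZ+\varepsilon_k .$$

If $r=0$, then $|\varepsilon_k|\le C\|\Delta_kZ\|_{\mathbb B}^2$, and $Z$ is uniformly continuous. If $r\ge1$, then both $Du(B)$ and $(u\circ B)^{(r)}-Du(B)Z$ are $C^1$ in $t$, so $\max_k|\varepsilon_k|=O(1/N)$ almost surely. In both cases $c_N\sum_k\varepsilon_k^2\to0$ in probability. The same holds for $v$.

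By (7.4), the coordinates $j>q$ contribute $O(1/q)$ to $E\,c_N\sum_k\|\Delta_kZ\|_{\mathbb B}^2$, uniformly in $N$. For $i,j\le q$, the weights $\partial_iu(B(t))\,\partial_jv(B(t))$ are bounded and continuous in $t$. Approximate them uniformly by step functions, apply (7.4), and then let $q\to\infty$. This gives

$$c_N\sum\nolimits_J\Delta_k(u\circ B)^{(r)}\,\Delta_k(v\circ B)^{(r)}\xrightarrow{p}\int_J\Gamma(u,v)(B(t))\,dt .$$

For $J\subset I$ the left side is $\mathcal O_I$-measurable, and hence so is the limit. Dividing by $|J|$ and shrinking $J$ to a point completes the proof. □

### 7.2. Proof of Theorem 4.2 when $a\ne0$

Let $\mathcal A$ be the linear span of the brackets of $F$. It is closed under $\Gamma$. The following lemma is the main step of the paper.

**Lemma 7.3.** *Assume (A1), $a\ne0$, and $f^{(k)}(0)\ne0$ for some $k\ge2$. Then the space $\mathcal G=\{\nabla u(0):u\in\mathcal A\}\subset\ell^2$ is infinite-dimensional.*

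*Proof.* We suppose that $\dim\mathcal G<\infty$ and show that $f^{(k)}(0)=0$ for all $k\ge2$.

*Step 1: a generating function.* For $|s|$ small, uniformly in $b\in\mathbb B$, the equation

$$h=s\nabla F(b+h)\tag{7.5}$$

has a unique solution $h(s,b)\in\ell^2$ by the contraction principle. It is smooth in $(s,b)$ by the implicit function theorem. Put

$$w=\nabla F(b+h),\qquad\Phi(s,b)=F(b+h)-\tfrac s2|w|^2 .$$

Since $h=sw$, differentiation gives $d\Phi=w\cdot db+\frac12|w|^2ds$. Therefore

$$\Phi(0,\cdot)=F,\qquad\partial_s\Phi=\tfrac12\Gamma(\Phi,\Phi),\qquad h=s\nabla\Phi .$$

By induction and the Leibniz rule, each $\Phi_k=\partial_s^k\Phi(0,\cdot)$ belongs to $\mathcal A$.

Let $p=\nabla F(0)=(a^j)_{j\ge0}$. We have $\nabla\Phi_k(0)\in\mathcal G$, and

$$\nabla^2\Phi_k(0)\,p=\nabla\Gamma(F,\Phi_k)(0)-\nabla^2F(0)\,\nabla\Phi_k(0).$$

Consequently, the Taylor coefficients of $(s,\epsilon)\mapsto h(s,\epsilon p)$ at the origin that have order at most one in $\epsilon$ all lie in the finite-dimensional space

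$$\mathcal G'=\mathcal G+\nabla^2F(0)\,\mathcal G .$$

*Step 2: the shift.* By (7.1) and (7.5),

$$h_0=s,\qquad h_1=sf'(x_1(b+h)),\qquad Sh=h_1\nabla F(Sb+Sh).$$

Since $|h_1|\le|s|$, uniqueness in (7.5) gives $Sh(s,b)=h(h_1(s,b),Sb)$. Put

$$\tau(s,\epsilon)=h_1(s,\epsilon p),\qquad\chi(s,\epsilon)=F(\epsilon p+h(s,\epsilon p)).$$

Because $Sp=ap$, we obtain, with $\tau=\tau(s,\epsilon)$,

$$h_{j+1}(s,\epsilon p)=h_j(\tau,a\epsilon p),\tag{7.6}$$

$$\chi(s,\epsilon)=\epsilon+s+f(\chi(\tau,a\epsilon)),\qquad\tau=s\,f'(\chi(\tau,a\epsilon)).\tag{7.7}$$

In particular, $\tau(0,\epsilon)=0$ and $\partial_s\tau(0,0)=a$.

*Step 3: linearization.* From now on, smooth functions are replaced by their formal Taylor series at the origin, and we compute modulo $\epsilon^2$. As in Koenigs' linearization, there are formal series $\varphi(z)=z+\sum_{k\ge2}\varphi_kz^k$ and $\psi(z)=\sum_{k\ge1}\psi_kz^k$ such that

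$$\tau\big(\varphi(z)+\epsilon\psi(z),\epsilon\big)=\varphi(az)+a\epsilon\,\psi(az).\tag{7.8}$$

Indeed, the coefficients of $z$ and of $\epsilon$ agree automatically. The coefficient of $z^k$, $k\ge2$, expresses $(a^k-a)\varphi_k$ through earlier coefficients of $\varphi$. The coefficient of $\epsilon z^k$, $k\ge1$, expresses $(a^{k+1}-a)\psi_k$ through $\varphi$ and earlier coefficients of $\psi$. These factors are nonzero because $0<|a|<1$.

By (7.6), (7.8) and induction on $j$,

$$h_j\big(\varphi(z)+\epsilon\psi(z),\epsilon p\big)=\varphi(a^jz)+a^j\epsilon\,\psi(a^jz),\qquad j\ge0.$$

Regard each coefficient in this identity as a sequence indexed by $j$. Those on the left lie in $\mathcal G'$ by Step 1. Those on the right are $\varphi_k(a^{kj})_{j\ge0}$ and $\psi_k(a^{(k+1)j})_{j\ge0}$. Geometric sequences with distinct ratios are linearly independent. Hence *$\varphi$ and $\psi$ are polynomials*.

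*Step 4: elimination of $f$.* Write

$$\chi(\varphi(z)+\epsilon\psi(z),\epsilon)=\xi(z)+\epsilon\eta(z).$$

For a series $g$, let $g^\#(z)=g(az)$. Put $f_1=f'(\xi^\#)$ and $f_2=f''(\xi^\#)$. Substitute (7.8) into (7.7). At order $\epsilon^0$ this gives

$$\xi=\varphi+f(\xi^\#),\qquad\varphi^\#=f_1\varphi.\tag{7.9}$$

Differentiating (7.9) in $z$, and taking the terms of order $\epsilon$ in (7.7), we find

$$\xi'=\varphi'+af_1(\xi')^\#,\qquad a(\varphi')^\#=f_1\varphi'+af_2\,\varphi\,(\xi')^\#,\tag{7.10}$$

$$\eta=1+\psi+af_1\eta^\#,\qquad a\psi^\#=f_1\psi+af_2\,\varphi\,\eta^\#.\tag{7.11}$$

Let $T$ be the inverse of the map $g\mapsto g-ag^\#$, so that

$$Tz^k=\frac{z^k}{1-a^{k+1}} .$$

Multiply the first equations of (7.10) and (7.11) by $\varphi$, and use $f_1\varphi=\varphi^\#$. The result is

$$\varphi\xi'=T(\varphi\varphi'),\qquad\varphi\eta=T\varphi+T(\varphi\psi).\tag{7.12}$$

Now put $\omega=\varphi'\eta-\psi\xi'$. By (7.10) and (7.11),

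$$\omega=\varphi'+a\big(f_1\varphi'\,\eta^\#-f_1\psi\,(\xi')^\#\big)=\varphi'+a^2\omega^\#,$$

because the terms containing $f_2$ cancel. The series $(T\varphi)'$ solves the same equation, whose solution is unique. Thus $\omega=(T\varphi)'$. Multiplying by $\varphi$ and inserting (7.12) yields an identity in which $f$ appears only through $a$:

$$\varphi'\,T(\varphi\psi)-\psi\,T(\varphi\varphi')=\varphi\,(T\varphi)'-\varphi'\,T\varphi.\tag{7.13}$$

*Step 5: degrees.* Suppose that $d=\deg\varphi\ge2$. The operator $T$ multiplies $z$ and $z^d$ by different numbers, so $\varphi$ and $T\varphi$ are linearly independent. The right side of (7.13) is their Wronskian, and is therefore nonzero. Its leading terms cancel, so its degree is at most $2d-2$.

The left side is unchanged if a multiple of $\varphi'$ is subtracted from $\psi$. We may therefore assume in (7.13) that either $\psi=0$, or $\psi$ has degree $e\ge0$ with $e\ne d-1$. The first case is impossible because the right side is nonzero. In the second, the coefficient of $z^{2d-1+e}$ on the left is

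$$d\,\varphi_d^2\,\psi_e\left(\frac1{1-a^{d+e+1}}-\frac1{1-a^{2d}}\right)\ne0.$$

This contradicts the bound on the degree.

Hence $\varphi(z)=z$. By (7.12), $\xi(z)=z/(1-a^2)$. By (7.9), $f'(\xi(az))=a$ as a formal series. All derivatives of $f$ of order at least two therefore vanish at $0$. □

*Proof of Theorem 4.2 for $a\ne0$.* Fix $m\ge1$. By Lemma 7.3 there is $u\in\mathcal A$ such that $c=\nabla u(0)$ satisfies

$$|c|=1,\qquad c_0=\dots=c_{m-1}=0 .$$

Define

$$U_t=\frac{u(B(t))-u(0)}{\sigma(t)},\qquad V_t=\frac{Du(0)B(t)}{\sigma(t)}=\frac1{\sigma(t)}\sum_{j\ge m}c_jB_j(t).$$

By Lemma 7.2, $U_t$ is $\sigma(\mathcal X_0)$-measurable. By (7.2), $V_t$ is $\sigma(\mathcal X_n,n\le-m)$-measurable.

Condition (A5) gives $E\|B(t)\|_{\mathbb B}^2=O(\sigma^2(t))$. Since $D^2u$ is bounded, $E|U_t-V_t|=O(\sigma(t))\to0$ as $t\downarrow0$. The innovations contribute a standard normal variable to $V_t$, and the contribution of the $\mathcal R_n$ tends to zero in $L^2$ by (A5). Thus $(U_t,V_t)$ converges in law to $(G,G)$, where $G$ is standard normal. It follows that

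$$P(U_t>0,V_t>0)-P(U_t>0)P(V_t>0)\to\tfrac14 .$$

By stationarity, $\alpha(m)=1/4$. □

### 7.3. Proof of Theorem 4.3, and of Theorem 4.2 when $a=0$

Let $u$ and $\tilde u$ be smooth near the points $b$ and $\tilde b$ of $\mathbb B$, respectively. Write $(u,b)\sim(\tilde u,\tilde b)$ if every bracket of $u$ at $b$ equals the corresponding bracket of $\tilde u$ at $\tilde b$. In particular, this requires $u(b)=\tilde u(\tilde b)$.

The form $\Gamma$ is a derivation in each argument. Hence each bracket of $g(u)$ is a universal polynomial in the functions $g^{(k)}(u)$ and the brackets of $u$. It follows that

$$(u,b)\sim(\tilde u,\tilde b)\quad\Longrightarrow\quad(g(u),b)\sim(g(\tilde u),\tilde b)\tag{7.14}$$

for every real function $g$ that is smooth near $u(b)$.

If $f'(y)\ne0$, let $I(y)$ be the connected component of $\{f'\ne0\}$ that contains $y$.

**Lemma 7.4.** *Assume (A1) and (A2). Suppose that $(\delta x_j,b)\sim(\tilde\delta x_j,\tilde b)$ for some signs $\delta,\tilde\delta\in\{-1,1\}$. Put $y=x_{j+1}(b)$ and $\tilde y=x_{j+1}(\tilde b)$, and suppose that $f'(y)f'(\tilde y)\ne0$.*

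*(i) The intervals $\delta\,[f(I(y))-f(y)]$ and $\tilde\delta\,[f(I(\tilde y))-f(\tilde y)]$ coincide.*

*(ii) If $\delta f(y)=\tilde\delta f(\tilde y)$, then $(\delta f(x_{j+1}),b)\sim(\tilde\delta f(x_{j+1}),\tilde b)$.*

*Proof.* (i) Put $u=\delta x_j$, and let $b(s)\in b+\ell^2$ solve $\dot b(s)=\nabla u(b(s))$ with $b(0)=b$. By Lemma 7.1, the vector field is bounded, Lipschitz and real analytic. The solution therefore exists for all real $s$ and is real analytic in $s$; see Dieudonné (1960) [8], Chapter X.

The derivatives of $u(b(s))$ at $s=0$ are the brackets $\Gamma(u,u),\Gamma(u,\Gamma(u,u)),\dots$ evaluated at $b$. By analyticity, they determine on the whole line the function

$$u(b(s))-u(b)-s=\delta\,[f(y(s))-f(y)],\qquad y(s)=x_{j+1}(b(s)).\tag{7.15}$$

Here we used (7.1) and $\dot b_j=\delta$. Again by (7.1),

$$\dot y(s)=\delta f'(y(s))\,|\nabla x_{j+1}(b(s))|^2 .$$

The last factor is bounded above and away from zero. Thus $y(s)$ is a time change of a complete trajectory of $\dot y=\delta f'(y)$, and its range is $I(y)$. The range of (7.15) is therefore $\delta[f(I(y))-f(y)]$. Starting from $(\tilde\delta x_j,\tilde b)$ produces the same function of $s$, which proves (i).

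(ii) Write $u=\delta b_j+v$, where $v=\delta f(x_{j+1})$ does not depend on $b_j$. Then $\Gamma(u,u)=1+\Gamma(v,v)$, and $\Gamma(u,w)=\Gamma(v,w)$ whenever $w$ does not depend on $b_j$. By induction on the tree, all brackets of $u$ involving at least two applications of $\Gamma$ equal the corresponding brackets of $v$. So the brackets of $u$ determine every bracket of $v$ except the value of $v$ itself, which the hypothesis supplies. □

We also use Lusin's separation theorem in the following form; see Kechris (1995) [15], Theorem 14.7. If two Borel subsets of $\mathbb B$ have disjoint images under $\mathcal J$, then some Borel subset of $\mathbb R^{\mathbb N}$ contains the first image and is disjoint from the second.

*Proof of Theorem 4.3.* We first show that $\mathcal J$ is injective. The equality $\mathcal J(b)=\mathcal J(\tilde b)$ says that $(x_0,b)\sim(x_0,\tilde b)$.

Suppose that $(x_j,b)\sim(x_j,\tilde b)$. By Lemma 7.4(i),

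$$f(\mathbb R)-f(y)=f(\mathbb R)-f(\tilde y).$$

The interval $f(\mathbb R)$ has a finite endpoint, so $f(y)=f(\tilde y)$. Lemma 7.4(ii), followed by (7.14) with $g=f^{-1}$, gives $(x_{j+1},b)\sim(x_{j+1},\tilde b)$. By induction, $x_j(b)=x_j(\tilde b)$ for all $j$. Hence $b=\tilde b$ by (7.1).

By the separation theorem, every Borel subset of $\mathbb B$ is now the preimage of a Borel set under $\mathcal J$. Lemma 7.2 shows that $B(t)$ is $\mathcal O_I$-measurable for $t\in I$. The first assertion follows from (7.3) and the continuity of the curves.

For the second assertion, we check that $B_0$ has no atoms. An atom would put $\mathcal E_0$ in a fixed coset of $H^{r+1}$ with positive probability. By independence, $\mathcal E_0-\mathcal E_{-1}$ would then lie in $H^{r+1}$ with positive probability. On that event,

$$c_N\sum_k\big(\Delta_k(\mathcal E_0-\mathcal E_{-1})^{(r)}\big)^2\to0,$$

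whereas by the proof of (7.4) this sum tends to $2$ in probability.

Thus there is an event of probability $1/2$ determined by $B_m$. It belongs to $\sigma(\mathcal X_n,n\le-m)$ by (7.2), and to $\sigma(\mathcal X_0)$ by the first assertion with $I=[0,1]$. Therefore $\alpha(m)=1/4$. □

When $a=0$, the function $f$ need not be locally invertible. The next lemma shows that the resulting ambiguities do not accumulate from one lag to the next.

**Lemma 7.5.** *Assume (A1) and (A2), with $a=0$ and $f$ not constant. For each $m\ge1$ there is an open neighborhood $\mathcal U$ of $0$ in $\mathbb B$ with the following property. If $b,\tilde b\in\mathcal U$, none of $x_1,\dots,x_m$ vanishes at $b$ or at $\tilde b$, and $\mathcal J(b)=\mathcal J(\tilde b)$, then $|x_m(b)|=|x_m(\tilde b)|$.*

*Proof.* Near $0$ we can write $|f|=|\kappa|^k$, where $k\ge2$ and $\kappa$ is analytic with $\kappa(0)=0$ and $\kappa'(0)>0$. Put $\iota=\kappa^{-1}\circ(-\kappa)$, so that $\iota(0)=0$ and $\iota'(0)=-1$.

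We prove by induction on $j\le m$, shrinking $\mathcal U$ at each step, that $(\delta x_j,b)\sim(\tilde\delta x_j,\tilde b)$ for some signs. This holds for $j=0$. Suppose it holds for some $j<m$, and use the notation of Lemma 7.4.

The zero of $f'$ at $0$ is isolated. For small $y\ne0$, the interval $f(I(y))$ is therefore one of at most two fixed intervals, each having $0$ as an endpoint. If $\mathcal U$ is small enough, the endpoint of $\delta[f(I(y))-f(y)]$ nearest to the origin is $-\delta f(y)$, and similarly for $\tilde y$. Both parts of Lemma 7.4 now give

$$(\delta f(x_{j+1}),b)\sim(\tilde\delta f(x_{j+1}),\tilde b).$$

The common value of these functions is nonzero, so (7.14) applies with $g(w)=\kappa^{-1}(\operatorname{sgn}(\tilde y)|w|^{1/k})$. If $y$ and $\tilde y$ have the same sign, it gives $(x_{j+1},b)\sim(x_{j+1},\tilde b)$, as required. Otherwise it gives

$$(\iota(x_{j+1}),b)\sim(x_{j+1},\tilde b).\tag{7.16}$$

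If $\iota(w)=-w$ near $0$, then (7.16) also has the required form. If not, we show that (7.16) is impossible for small $\mathcal U$. By continuity, it is enough to find one bracket on which $\iota(x_{j+1})$ and $x_{j+1}$ differ at the origin.

At the points $we_{j+1}$ we have $x_{j+1}=w$ and, because $a=0$, $\nabla x_{j+1}=e_{j+1}$. The gradient curve of $\iota(x_{j+1})$ through the origin is thus $w(s)e_{j+1}$, where $\dot w=\iota'(w)$. Along it, $\iota(x_{j+1})$ has derivative $\iota'(w(s))^2$. Along its own gradient curve through the origin, $x_{j+1}$ has derivative $1$. If all brackets agreed at the origin, analyticity would give $\iota'(w(s))^2=1$ for small $s$. Then $\iota(w)=-w$ near $0$, contrary to assumption. This completes the induction. □

*Proof of Theorem 4.2 for $a=0$.* Fix $m$, and let $\mathcal U^*$ be the set of points of $\mathcal U$ at which none of $x_1,\dots,x_m$ vanishes. We have $\nabla x_j(0)=e_j$. As in Section 7.2, Taylor's formula and (A5) show that $x_j(B(t))/\sigma(t)$ converges in law to a standard normal variable $G$. Also $B(t)\to0$ in probability. Hence $P(B(t)\in\mathcal U^*)\to1$ as $t\downarrow0$.

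Let $q$ be the median of $|G|$, and put

$$A_t=\{|\mathcal X_{-m}(t)|>q\sigma(t)\}.$$

Then $P(A_t)\to1/2$ by (7.3). By Lemma 7.5, the set $\{b\in\mathcal U^*:|x_m(b)|>q\sigma(t)\}$ and its complement in $\mathcal U^*$ have disjoint images under $\mathcal J$. The separation theorem and Lemma 7.2 provide an event $D_t\in\sigma(\mathcal X_0)$ that coincides with $A_t$ on $\{B(t)\in\mathcal U^*\}$. Therefore $P(A_t\cap D_t)-P(A_t)P(D_t)\to1/4$. □

### 7.4. Proof of Theorem 4.1

*Part (iii).* Condition (A3) holds with $r=0$ and $\nu=1/2$. The curves $\mathcal R_n=K(\mathcal X_{n-1})$ are identically distributed, and $E|\mathcal R_0|_{\mathbb V}^2<\infty$ by (B2) and (2.1). Moreover,

$$E\mathcal R_0(t)^2\le t\,E\int_0^t\mathcal R_0'(s)^2ds=o(t).$$

So (A4) and (A5) hold. A non-affine analytic function has a nonzero derivative of some order $k\ge2$ at every point, and Theorem 4.2 applies.

*Parts (i) and (ii).* Now $f(x)=ax$. Enlarge $\lambda\in(0,1)$, if necessary, so that $|a|\le\lambda$. Let $\mu$ be the innovation law. We use three standard facts; see Bogachev (1998) [3].

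(a) For $v\in\mathbb V$, the translate of $\mu$ by $v$ has density $\Lambda(v,\cdot)=\exp(\hat v(\cdot)-|v|_{\mathbb V}^2/2)$, where the Wiener integral $\hat v$ has law $N(0,|v|_{\mathbb V}^2)$ under $\mu$. The translates by $v$ and $v'$ are within $|v-v'|_{\mathbb V}$ in total variation.

(b) $E\exp(c\|\mathcal E_0\|^2)<\infty$ for some $c>0$.

(c) If $G,G'$ are independent with law $\mu$, $|c|\le1$ and $g\in L^2(\mu)$, then $E[g(cG+\sqrt{1-c^2}\,G')\mid G]$ has variance at most $c^2\|g\|_{L^2(\mu)}^2$.

Write $\mathcal X_m=\mathcal Z_m+U$, where

$$\mathcal Z_m=\sum_{j\ge0}a^j\mathcal E_{m-j},\qquad U=\sum_{j\ge0}a^jK(\mathcal X_{m-1-j})\in\mathbb V .$$

By (2.1) and (b), $P(|U|_{\mathbb V}>M)\le Ce^{-cM^2}$ for all $M>0$.

Let $\mathcal X'_n$ be the chain started from $\mathcal X'_0=0$ and driven by the same innovations, and put

$$U'=\sum_{j=0}^{m-1}a^jK(\mathcal X'_{m-1-j}).$$

This is a function of $\mathcal E_1,\dots,\mathcal E_{m-1}$. Since $\|\mathcal X_n-\mathcal X_n'\|\le\lambda^n\|\mathcal X_0\|$, we have $E|U-U'|_{\mathbb V}\le Cm\lambda^m$.

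If $a=0$, then $\mathcal E_m+U'$ is independent of $\mathcal X_0$. Conditioning on the innovations before time $m$ and using (a) gives $\beta(m)\le2E|U-U'|_{\mathbb V}$. This proves (i).

Let $a\ne0$. Take $M^2=m\log(1/\lambda)$, and let $U''$ be the projection of $U'$ onto the ball of radius $M$ in $\mathbb V$. Let $A\in\sigma(\mathcal E_n,n\le0)$, and let $D\subset\mathbb H$ be a Borel set. Conditioning on the innovations before time $m$ and using both assertions of (a), we obtain

$$\Big|P(A,\mathcal X_m\in D)-E\big[1_A1_D(\mathcal Z_m)\Lambda(U'',\mathcal E_m)\big]\Big|\le Cm\lambda^m+Ce^{-cM^2}.\tag{7.17}$$

The remaining dependence on the past is the term $a^m\mathcal Z_0$ in $\mathcal Z_m$. It does not lie in $\mathbb V$, so we absorb it into the last innovation. Put

$$\theta=\frac{|a|^m}{\sqrt{1-a^2}},\qquad\varrho=(1+\theta^2)^{-1/2},\qquad\tilde{\mathcal E}=\varrho\,(\mathcal E_m+a^m\mathcal Z_0).$$

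Then $\tilde{\mathcal E}$ has law $\mu$, and the pair $(\mathcal E_m,\tilde{\mathcal E})$ is independent of $\mathcal E_1,\dots,\mathcal E_{m-1}$. For $v\ne0$, the variables $\hat v(\mathcal E_m)$ and $\hat v(\tilde{\mathcal E})$ have correlation $\varrho$. Hence

$$E\big(\Lambda(U'',\mathcal E_m)-\Lambda(U'',\tilde{\mathcal E})\big)^2=2E\big(e^{|U''|_{\mathbb V}^2}-e^{\varrho|U''|_{\mathbb V}^2}\big)\le\theta^2M^2e^{M^2}.\tag{7.18}$$

The variable $Y=1_D(\mathcal Z_m)\Lambda(U'',\tilde{\mathcal E})$ is a function of $\mathcal E_1,\dots,\mathcal E_{m-1}$ and $\tilde{\mathcal E}$, and $EY^2\le e^{M^2}$. Integrating out $\mathcal E_1,\dots,\mathcal E_{m-1}$ and applying (c) gives

$$|E[1_AY]-P(A)EY|\le\theta e^{M^2/2}.\tag{7.19}$$

Use (7.17) and (7.18) both for $A$ and for the sure event, and combine them with (7.19). By the Markov property,

$$\alpha(m)\le C\big(m\lambda^m+\lambda^{cm}+\sqrt m\,\lambda^{m/2}\big).$$

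Finally, elements of $\mathbb V$ have zero quadratic variation, so

$$\sum_k\Delta_k\mathcal X_0\,\Delta_k\mathcal X_m\xrightarrow{p}\frac{a^m}{1-a^2}\ne0 .$$

Under the product of the marginal laws, the same sum tends to zero in probability. The joint law and the product law are therefore mutually singular, and $\beta(m)=1$. □

### 7.5. Proof of Theorem 6.1

For $\Psi\in\mathcal P$, the stationary solution is $\mathcal X_n=\sum_{j\ge0}\Psi^j\mathcal E_{n-j}$. It depends continuously on $\Psi$ in mean square. Put

$$D(\Psi)=\inf_gE\min\{1,\|\mathcal X_0-g(\mathcal X_1)\|\},$$

where $g$ ranges over the continuous maps from $\mathbb H$ to $\mathbb H$. As an infimum of continuous functions, $D$ is upper semicontinuous. Thus $\{D=0\}$ is a $G_\delta$ set. Continuous maps are dense among Borel maps for convergence in measure, so $D(\Psi)=0$ exactly when $\mathcal X_0$ is $\sigma(\mathcal X_1)$-measurable.

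To prove density, let $A\in\mathcal P$ have finite rank. Along any orthonormal sequence $(g_l)$, we have $E\langle\mathcal E_1,g_l\rangle^2\to0$. We can therefore choose an orthonormal system $(g_{ik})_{i,k\ge1}$, orthogonal to the range of $A$, with $E\langle\mathcal E_1,g_{ik}\rangle^2\le16^{-k}$. For an orthonormal basis $(u_i)$ of $\mathbb H$ and small $\epsilon>0$, define

$$\Psi x=Ax+\epsilon\sum_{i,k\ge1}2^{-i-k}\langle x,u_i\rangle g_{ik}.$$

Then $\Psi\in\mathcal P$, and its Hilbert–Schmidt distance from $A$ is at most $\epsilon$. As $k\to\infty$,

$$2^k\langle\mathcal X_1,g_{ik}\rangle=\epsilon2^{-i}\langle\mathcal X_0,u_i\rangle+2^k\langle\mathcal E_1,g_{ik}\rangle\xrightarrow{p}\epsilon2^{-i}\langle\mathcal X_0,u_i\rangle .$$

Hence $D(\Psi)=0$. Finite-rank operators are dense in $\mathcal P$, so $\{D=0\}$ is dense.

If $D(\Psi)=0$, stationarity shows that $\mathcal X_0$ determines all earlier curves, and hence the sequence $(\mathcal E_n)_{n\le-m}$. This i.i.d. sequence of nonconstant variables has no atoms. It thus defines an event of probability $1/2$ lying in both $\sigma(\mathcal X_0)$ and $\sigma(\mathcal X_n,n\le-m)$, and $\alpha(m)=1/4$. □
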